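# A Short Proof of a Corrected Faithfulness Classification for Binary Triples

Claude

*Autonomous unpublished manuscript*

**Abstract.** Liu (arXiv:2501.18337, Theorem 3) classifies the 57 lists of two or more elementary independence statements about three binary variables by their consequences and their faithfulness to a directed acyclic graph (DAG). That theorem is false as printed, and a strictly positive counterexample is given. A corrected theorem is proved from one covariance computation and four distributions built from fair coins. It decides every assertion of the original, covers all three-vertex DAGs, and allows zero probabilities.

## 1 Introduction

Graphical methods of causal discovery infer a DAG from the conditional independences of a distribution (Pearl, 1988; Spirtes et al., 2000). The possible patterns of independence are well studied for few variables. Oldford (2003) explores them for three variables, including the restrictions special to binary ones. Matúš (2018) treats binary variables with at most one conditioning variable, and Šimeček (2027) classifies four binary variables.

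These methods usually assume faithfulness, meaning that the distribution has exactly the independences entailed by the graph. Robins et al. (2003) examine the statistical limits of this assumption, and Sadeghi (2017) characterises the distributions that are faithful to some graph.

For a binary triple, Theorem 3 of Liu (2025) states ten clauses about 57 lists of independence statements. Its proof proposes checking the cases individually and writes out only the last clause. Several assertions are false, so **the theorem cannot be proved as printed**. The aim of this paper is to prove all its true assertions and correct the others by one short argument, with no added hypothesis.

The probabilistic input is classical. The covariance computation goes back to Yule (1903) and is the usual proof of binary weak transitivity (Pearl, 1988; Spohn, 1994). Theorem 1 below also follows from that rule and the exchange rule, as presented in Šimeček (2027, Lemmas 1 and 3), and is not claimed as a new fact. The simplification is to describe a list by the pairs it mentions and the variables it conditions on. No list then has to be closed under inference rules, and neither the graphoid axioms nor d-separation is used.

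In §2 the definitions and the basic theorem are given. In §3 the examples are constructed. In §4 the classification is proved and compared with the printed clauses. A discussion follows in §5.

## 2 Binary triples and three-vertex DAGs

Let the variables $V=\{X,Y,Z\}$ take values in $\{0,1\}$, and let $u,v,w$ denote them in any order. The six *elementary* statements are the *marginal* ones $u\perp v$ and the *conditional* ones $u\perp v\mid w$. Both of these are said to concern the pair $uv$. The four *compound* statements are the three statements $u\perp(v,w)$ and mutual independence. Write $\mathscr I(P)$ for the set of those among the ten that hold under $P$.

Zero probabilities can be handled in two ways, and both are covered.

- In the *ordinary* convention, conditioning events of probability zero are ignored.
- In the *strict* convention, $u\perp v\mid w$ also requires that $w$ be nonconstant, and $u\perp(v,w)$ also requires that all four values of $(v,w)$ have positive probability. This is the usage in Examples 7–10 of Liu (2025).

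A distribution is *Markov* to a DAG $G$ if it is a product of transition probabilities, one for each vertex given its parents. Let $\mathscr I_G$ be the set of statements that hold, in the ordinary sense, for all such distributions. Transition probabilities are limits of positive ones, so positive distributions alone give the same set. The conventions agree on positive distributions, and this one set $\mathscr I_G$ is used for both. A distribution $P$ is *faithful* to $G$ if $\mathscr I(P)=\mathscr I_G$.

Call $u$ *isolated* under $P$ if $P(u,v,w)=P(u)P(v,w)$. The two results of this section use the ordinary convention.

**Lemma 1.** *If $u$ is isolated, the four elementary statements concerning $uv$ and $uw$ hold, and each statement concerning $vw$ is equivalent to mutual independence. In particular, if two variables are isolated, then all three are isolated and mutually independent.*

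*Proof.* In $P(u)P(v,w)$, summing over or conditioning on $v$ or $w$ leaves a product. Summing over or conditioning on $u$ leaves $P(v,w)$, which is a product exactly when the three variables are mutually independent. If $v$ is also isolated, then $v\perp w$, and the last assertion follows. ∎

**Theorem 1.** *Suppose that $P$ satisfies at least one marginal and at least one conditional statement. Then an elementary statement holds if and only if its pair contains an isolated variable.*

*Proof.* We first find an isolated variable. Relabel so that $X\perp Y\mid Z$. If $Z$ is constant, it is isolated. Otherwise $\sigma^2=\operatorname{Var}Z>0$, and since $Z$ is binary we can write
$$E[X\mid Z]=a_0+aZ,\qquad E[Y\mid Z]=b_0+bZ.$$
Using $E[XY\mid Z]=E[X\mid Z]\,E[Y\mid Z]$, we get
$$\operatorname{Cov}(X,Z)=a\sigma^2,\qquad \operatorname{Cov}(Y,Z)=b\sigma^2,\qquad \operatorname{Cov}(X,Y)=ab\sigma^2 .$$
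Whichever marginal statement holds, $ab=0$. By symmetry take $a=0$. As $X$ is binary, $P(x\mid z)=P(x)$, and hence
$$P(x,y,z)=P(x\mid z)P(y,z)=P(x)P(y,z).$$
So $X$ is isolated.

By Lemma 1 there are now two possibilities. Either all three variables are isolated and all six elementary statements hold, or exactly one is isolated and exactly the four statements whose pair contains it hold. ∎

## 3 Examples in the binary triple

**Example 1.** Under $P_\oplus$, let $X,Y$ be independent fair coins and $Z=X+Y \bmod 2$. All marginal statements hold. No conditional statement holds, because given one variable the other two are nonconstant and determine each other.

**Example 2.** Under $P_=$, let $X=Y=Z$ be one fair coin. All conditional statements hold, and no marginal statement does.

**Example 3.** Under $P_{uv}$, let $u=v$ be a fair coin and $w$ an independent fair coin. An elementary statement holds exactly when it does not concern $uv$.

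No variable is constant in Examples 1–3, so these descriptions are valid in both conventions. By Lemma 1, $P_\oplus$ and $P_=$ have no isolated variable. Under $P_{uv}$ only $w$ is isolated, and $(u,v)$ takes only two values. Thus none of the three is mutually independent, and none satisfies a compound statement strictly.

**Example 4.** For $K\subseteq V$, let $Q_K$ make the members of $K$ independent fair coins and the other variables zero. All marginal statements hold, and $u\perp v\mid w$ holds strictly exactly when $w\in K$.

The first three examples supply what is needed about graphs.

**Lemma 2.** *Let $G$ be a DAG on $V$.*

*(a) No elementary statement in $\mathscr I_G$ concerns an adjacent pair.*

*(b) If $\mathscr I_G$ contains two elementary statements, some vertex $w$ has no neighbour. Consequently $\mathscr I_G$ contains $w\perp(u,v)$ and the four elementary statements concerning $uw$ and $vw$.*

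*Proof.* (a) If $u\to v$ is an arrow, then $P_{uv}$ is Markov to $G$: let $v$ copy $u$, and let $u$ and $w$ toss coins regardless of their parents.

(b) Suppose that every vertex has a neighbour. Then at most one pair is nonadjacent. By (a), the two statements are $u\perp v$ and $u\perp v\mid w$ for that pair, and $G$ is a path with middle vertex $w$. If $G$ is $u\to w\leftarrow v$, then $P_\oplus$ is Markov to $G$ and violates the second statement. Otherwise $G$ has a single source, and copying a coin along the arrows shows that $P_=$ is Markov to $G$. It violates the first statement.

So some vertex has no neighbour. It is isolated under every Markov distribution, and Lemma 1 applies. ∎

The last example serves only to refute the printed theorem.

**Example 5.** Let $P(x,y,z)=3/16$ if $x=y$, and $1/16$ otherwise. This distribution is positive and Markov to the DAG whose only arrow is $X\to Y$. The variable $Z$ is isolated, while $X$ and $Y$ are dependent. By Lemma 1 its elementary statements are exactly
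$$\{X\perp Z,\quad Y\perp Z,\quad X\perp Z\mid Y,\quad Y\perp Z\mid X\}.$$
This is Liu's list VI:5, which clause (6) asserts to imply mutual independence.

## 4 The general classification

A *list* is a set $S$ of at least two elementary statements. There are $2^6-7=57$ lists. A list is *mixed* if it contains both a marginal and a conditional statement. Let $D(S)$ be the set of pairs that its statements concern, and $K(S)$ the set of their conditioning variables.

A distribution $P$ *satisfies* $S$ if $S\subseteq\mathscr I(P)$. Two lists are *equivalent* if the same distributions satisfy them. Let $[S]$ be the set of statements common to all distributions satisfying $S$, and call $S$ *faithful* to $G$ if $[S]=\mathscr I_G$. Liu does not define equality or faithfulness of lists separately, but these are the meanings used in the proof of clause (10). Another reading is treated at the end of this section.

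**Theorem 2.** *Let $S$ be a list.*

*(a) If $S$ is mixed, then $P$ satisfies $S$ if and only if every pair in $D(S)$ contains an isolated variable and, in the strict convention, no member of $K(S)$ is constant.*

*(b) In either convention, $S$ implies mutual independence if and only if $S$ is mixed and $|D(S)|=3$.*

*(c) Two mixed lists are equivalent if and only if they have the same $D$ and, in the strict convention, the same $K$.*

*(d) In the strict convention, $S$ is faithful to $G$ if and only if $S$ is mixed, $K(S)=V$, and $G$ is empty.*

*(e) In the ordinary convention, $S$ is faithful to $G$ if and only if $S$ is mixed, $|D(S)|\ge2$, and $D(S)$ is the set of nonadjacent pairs of $G$.*

*Proof.* (a) Necessity is Theorem 1, and sufficiency is Lemma 1. The condition on $K(S)$ is the definition of the strict convention.

(b) If $S$ is mixed and $|D(S)|=3$, every pair contains an isolated variable. So at least two variables are isolated, which gives mutual independence. Every other list is satisfied by one of Examples 1–3: by $P_\oplus$ or $P_=$ if it is unmixed, and by $P_{uv}$ if $uv\notin D(S)$.

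(c) Sufficiency follows from (a). Conversely, the distributions satisfying $S$ determine $D(S)$, since $P_{uv}$ is among them exactly when $uv\notin D(S)$. In the strict convention they also determine $K(S)$, since $Q_K$ is among them exactly when $K\supseteq K(S)$.

(d) Let $[S]=\mathscr I_G$. By Lemma 2(b), $S$ implies a compound statement, so none of Examples 1–3 satisfies $S$. As in (b), $S$ is therefore mixed with $|D(S)|=3$, and Lemma 2(a) makes $G$ empty. Then $S$ implies all three conditional statements. Since $Q_{K(S)}$ satisfies $S$, it follows that $K(S)=V$.

Conversely, let $S$ be mixed with $K(S)=V$, so that $|D(S)|=3$. By (a) and (b), $S$ makes the variables nonconstant and mutually independent. All ten statements then hold strictly, so $[S]=\mathscr I_G$ for the empty DAG.

(e) Let $[S]=\mathscr I_G$. By Lemma 2(b), $S$ forces one fixed variable $w$ to be isolated. Hence none of $P_\oplus,P_=,P_{uw},P_{vw}$ satisfies $S$, so $S$ is mixed and $uw,vw\in D(S)$. The pairs in $D(S)$ are nonadjacent by Lemma 2(a). If $uv\notin D(S)$, then $G$ is nonempty by (b), so $uv$ is adjacent.

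Conversely, assume the stated conditions, with $uw,vw\in D(S)$. By (a) and Lemma 1, $S$ says exactly that $w$ is isolated if $|D(S)|=2$, and that the variables are mutually independent if $|D(S)|=3$. In both cases it says exactly that $P$ is Markov to $G$. So $[S]=\mathscr I_G$ by definition. ∎

**The printed clauses.** Number the pairs $1=XY$, $2=XZ$, $3=YZ$. Write a list as $(M,C)$, where $M$ and $C$ are the sets of pairs in its marginal and conditional statements. Then $D=M\cup C$, and $C$ and $K$ determine each other. Liu's family I consists of the eight unmixed lists. The other families are:

| Family | II | III | IV | V | VI | VII | VIII | IX | X |
|---|---|---|---|---|---|---|---|---|---|
| Size of $M$ | 1 | 1 | 1 | 2 | 2 | 2 | 3 | 3 | 3 |
| Size of $C$ | 1 | 2 | 3 | 1 | 2 | 3 | 1 | 2 | 3 |

Within a family, the index $k$ orders $(M,C)$ lexicographically, with singletons ordered $1,2,3$ and two-element sets ordered $12,23,31$. Let $l\in\{1,2,3\}$ be congruent to $k$ modulo 3.

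Two evident misprints are corrected first. Family I ends at I:8, not I:9. Clause (9) must refer to IX, since with the printed IV it contradicts clause (4). Parts (b)–(d) of Theorem 2 then give the following verdicts in the strict convention.

| Clause | Printed assertion | Verdict |
|---|---|---|
| (1), (2) | I and II:2–II:8 are unfaithful | True, for every DAG |
| (2) | II:1 and II:9 are faithful | False, for every DAG |
| (3), (5), (6), (8), (9) | III, V, VI, VIII, IX are unfaithful to the empty DAG | True, for every DAG |
| (4), (7), (10) | IV, VII, X imply all ten statements, are equivalent, and are faithful to the empty DAG | True |
| (3) | III:$k$ implies mutual independence | True exactly for $k=2,6,7$ |
| (3) | III:$k$ = VI:$k$ | True exactly for $k\ne3,4,8$ |
| (3) | III:$k$ and VI:$k$ equal VII:$l$ | Both false for every $k$ |
| (5) | V:$k$ implies mutual independence | True exactly for $k=3,4,8$ |
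| (5) | V:$k$ = VIII:$l$ for $k\ne3,4,8$ | False; it holds exactly for $k=3,4,8$ |
| (6) | VI:$k$ implies mutual independence and equals IX:$l$ | Both true exactly for $k\ne1,5,9$ |
| (8), (9) | VIII and IX imply mutual independence | True |

A list might instead be read as the *exact* set of elementary statements of a distribution. All the unfaithfulness assertions in the table remain true under that reading. By Lemma 2(b), the elementary statements of a DAG never form a list in I or II, and those of the empty DAG form X:1. Example 5 still refutes clause (6).

## 5 Discussion

Theorem 1 explains why the 57 lists need no separate treatment. Once statements of both kinds hold, one variable splits off, and only the dependence of the other two remains open. It also locates the error in clause (2): II:1 forces $X$ or $Y$ to be isolated without determining which, and II:9 behaves in the same way.

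The two conventions give different reasons for unfaithfulness. Lists such as VIII and IX fail only in the strict convention, because they permit constant variables. The unmixed lists fail in both. They correspond to failures of the composition and intersection properties, whose binary instances are described in Boege (2025, Examples 3.2 and 4.4).

The binary hypothesis cannot be dropped. If $X,Y$ are independent fair coins and $Z=(X,Y)$, then $X\perp Y$ and $X\perp Y\mid Z$ both hold, but no variable is isolated.
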